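# Learning From Weak Approximations: Trakhtenbrot's Theorem Below One Half

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $(m,n)$-operator for a function $f:\omega\to\omega$ guesses the values of $f$ at any $n$ distinct arguments and is right at least $m$ times. For $m>n/2$ it determines $f$ up to boundedly many errors. For $m\le n/2$, Case, Kaufmann, Kinber and Kummer showed that the recursive functions cannot be identified from such operators with any fixed positive probability. We determine how much these weak operators do reveal.

Fix $1\le m\le n/2$ and let $r=n-2m+1$. With access to the operator one can compute, in time polynomial in $t$, a list of $O(t^r)$ words of which one differs from $(f(0),\dots,f(t-1))$ in boundedly many places. For $\delta$ errors, with $\delta$ between a constant and $t$, $O((t/\delta)^r)$ words suffice. These bounds are optimal up to factors depending on $m$ and $n$. The Vapnik-Chervonenkis dimension gives only the exponent $n-m$. As a consequence, a deterministic learner with access to the operator predicts $f$ on arguments below $t$, presented in any order, with at most $r\log_2t+O(\log\log t)$ mistakes. The leading term is optimal, already for recursive $\{0,1\}$-valued functions in their natural order.

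## 1 Introduction

A learner who already owns a rough algorithm for an unknown function ought to be better off than one who only sees examples. Case, Kaufmann, Kinber and Kummer [3] made this precise using the frequency computations of Rose [18]. Their learner receives an $(m,n)$-operator for the target $f$, that is, a procedure which guesses $f$ at any $n$ distinct arguments with at least $m$ correct guesses. Their aim was to find additional information which makes learning solvable and, eventually, feasible.

Their results divide at $m=n/2$. Above this threshold, two functions with the same operator differ in fewer than $n$ places. This fact underlies Trakhtenbrot's theorem [21] that such functions are recursive when the operator is. In [3] it leads to identification of all recursive functions with probability $1/(n-m+1)$. At or below the threshold the achievable probability is $0$, whatever $m$ and $n$ are. Identification thus does not distinguish an operator with $500$ correct answers out of $1000$ from one with a single correct answer. We ask what takes the place of Trakhtenbrot's theorem in this range, and what a learner can do with it.

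The known general bounds come from the Vapnik-Chervonenkis (VC) dimension. The $\{0,1\}$-valued functions consistent with an $(m,n)$-operator form a class of dimension at most $d=n-m$. By the Sauer-Shelah lemma [19, 20] they have $O(t^d)$ restrictions to $t$ arguments; Beigel, Kummer and Stephan [2] used this lemma to enumerate the candidates efficiently. By Haussler's packing theorem [11], $O((t/\delta)^d)$ words approximate all the restrictions to within $\delta$ errors. Majority voting [1, 16] gives a predictor with about $d\log t$ mistakes. For the logarithmic order of growth in general classes see Hanneke, Moran and Shafer [10], and for computable prediction with constantly many mistakes see Delle Rose, Kozachinskiy and Steifer [6].

These bounds do not notice the threshold, since a Hamming ball of radius $d$ is consistent with a single operator for every $m$. We show that the exponent changes as soon as boundedly many errors are forgiven, as they are in Trakhtenbrot's argument. For $1\le m\le n/2$ it becomes
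$$r=n-2m+1.$$
For a $(500,1000)$-operator, for instance, the number of essentially different candidates is $O(t)$, where the earlier bound is $O(t^{500})$.

In Section 3 we prove the underlying packing theorem for arbitrary alphabets. For binary words and $m=1$ it is Haussler's theorem, up to constants. For $n=2m-1$ it is the uniqueness statement above. The quantity $n-2m$ is familiar from the inclusion problem for frequency classes [5, 15], and our lower bounds use standard examples. The upper bound is, to our knowledge, new. Its proof combines the one-inclusion graphs of Haussler, Littlestone and Warmuth [12] with the sunflower method of Füredi [9] and Frankl and Füredi [8].

In Section 4 we obtain candidate lists of optimal size, and a deterministic predictor whose number of mistakes has the optimal leading term. It works for every function with an $(m,n)$-operator. If a bound $t$ on the arguments is known, it runs in time polynomial in $t$. Throughout, $m$ and $n$ are fixed. All constants, and the degrees of the time bounds, may depend on them.

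## 2 Notation and Definitions

We write $\omega=\{0,1,2,\dots\}$ and $f\restriction t=(f(0),\dots,f(t-1))$. Logarithms are to base $2$. A *word* is a map from a finite set of *coordinates* to $\omega$, and $\mathrm{dist}$ is Hamming distance. A set of words is *$\delta$-separated* if distinct members have distance at least $\delta$. For a binary word $v$, the word $v\oplus W$ results from flipping the coordinates in $W$.

**Definition 2.1** Let $1\le m\le n$. An *$(m,n)$-operator* $G$ assigns a word $G(S)\in\omega^S$ to every set $S$ of $n$ coordinates. A word or function is *consistent* with $G$ if, for every $S$, it agrees with $G(S)$ in at least $m$ places. We then call $G$ an operator *for* it. A set of words is *$(m,n)$-admissible* if all its members are consistent with one operator. We put $r=\max(0,n-2m+1)$.

Admissible sets go back to Kinber [14] and Degtev [5]. By [3, Theorem 3.4] they govern the relative learning power of frequency computations. Admissibility is preserved by deleting coordinates. It is also preserved by applying a map $\omega\to\omega$ in each coordinate, since the same maps can be applied to $G$. An operator for binary words may be assumed binary.

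A family of binary words *shatters* a set $X$ of coordinates if it realizes every pattern on $X$. Its *VC dimension* is the largest size of a shattered set. Its *one-inclusion graph* joins any two members at distance $1$, and the *direction* of an edge is the coordinate where they differ. A binary $(m,n)$-admissible set has VC dimension less than $n$, because the complement of $G(S)$ is never realized.

A *transversal* of a family of sets is a set meeting every member. A *sunflower* with *kernel* $J$ is a family of at least two distinct sets, any two of which intersect exactly in $J$. The parts outside $J$ are its *petals*. When we form unions of members of a family, the empty union is allowed.

We use four published results.

**Proposition 2.2** [19, 20] *A family of binary words on $t$ coordinates with VC dimension at most $d$ has at most $\sum_{i\le d}\binom ti$ members.*

**Proposition 2.3** [12, 11] *The one-inclusion graph of such a family has an orientation in which all outdegrees are at most $d$.*

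**Proposition 2.4** [7] *For all $k$ and $s\ge2$ there is $M$ such that every family of more than $M$ sets of size at most $k$ contains a sunflower with $s$ members.*

**Proposition 2.5** [9] *For all $k$ and $s\ge2$ there is $c>0$ such that every finite family $\mathcal F$ of $k$-element sets has a subfamily $\mathcal F^*$ with $|\mathcal F^*|\ge c|\mathcal F|$ and the following property. The intersection of any two distinct members of $\mathcal F^*$ is the kernel of a sunflower with $s$ members in $\mathcal F^*$.*

## 3 The Size of Admissible Sets

In this section we bound the number of essentially different words that can share an operator. The following is our main result.

**Theorem 3.1** *For all $1\le m\le n$ there are constants $\Delta=\Delta(m,n)$ and $C=C(m,n)$ such that, for $\Delta\le\delta\le t$, every $\delta$-separated $(m,n)$-admissible set $V\subseteq\omega^t$ satisfies*
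$$|V|\le C\,(t/\delta)^{r}.$$

We first check that the bound has the right order.

**Lemma 3.2** *Let $m\le n/2$. If the coordinates are divided into $r$ classes and a $(1,2)$-operator is given on each class, then there is an $(m,n)$-operator for all words consistent with these $r$ operators.*

**Proof:** Split a set of $n$ coordinates into pairs lying within classes, leaving at most $r$ coordinates over. There are at least $(n-r)/2=m-\frac12$ pairs, hence at least $m$. The given operators supply a correct guess on each pair. ∎

**Proposition 3.3** *For $m\le n/2$ and all integers $t,\delta\ge1$ there is a $\delta$-separated $(m,n)$-admissible subset of $\{0,1\}^t$ with at least $(t/(r\delta))^r$ members.*

**Proof:** Divide the coordinates into $r$ intervals of length at least $\lfloor t/r\rfloor$. Take all words which on each interval have the form $1^a0^b$ with $\delta\mid a$. There are at least $(\lfloor t/(r\delta)\rfloor+1)^r$ of them. For $x<y$ in one interval the guess $(1,0)$ is right at least once, so Lemma 3.2 applies. ∎

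**Remarks:** a.) Some separation is necessary. The binary words with at most $d=n-m$ ones form an admissible set of size $\Theta(t^d)$.

b.) For $m\le n/2$, separation need not lower the VC dimension. Start with $\{0,1\}^d$, and give each word $a$ a private tail of $\delta$ new coordinates, on which $a$ is $1$ and all other words are $0$. This set is admissible. Indeed, let $S$ contain $s$ original coordinates and $q_a$ coordinates from the tail of $a$. If some $q_a>d$, guess $a$ on the original coordinates, $q_a-d$ ones in its tail, and zeros elsewhere. Otherwise $\sum_a\max(0,s+q_a-d)\le s$, because $n\le2d$. We can then guess zeros on all tails and agree with each $a$ in at least $s+q_a-d$ original coordinates.

The proof of Theorem 3.1 is by induction on $n$, with $m$ fixed. The idea is to name most words by at most $r$ coordinates. A name $X$ of size $j\ge1$ will have two properties: few nearby words carry the same name, and nearby consistent words realize every pattern on $X$. One of these patterns makes the operator wrong on all of $X$. Hence the words named by $X$ behave like an $(m,n-j)$-admissible set, and there are $O(t^{r-j})$ of them. Sunflowers provide the names, and our first lemma bounds their size.

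### 3.1 Unions of Large Sets

Two sets *agree* at a point if both or neither contain it.

**Lemma 3.4** *For every $k\ge0$ there is $L_k\ge1$, depending only on $k$ and $m$, with the following property. Let $\mathcal U$ be a finite family of finite sets, each of size at least $L_k$, with no transversal of size at most $k$. Then there is $S\subseteq\bigcup\mathcal U$ of size $2m-1+k$ such that, for every $B\subseteq S$, some union of members of $\mathcal U$ agrees with $B$ at fewer than $m$ points of $S$.*

**Proof:** We use induction on $k$. Let $L_0=2m-1$. For $k=0$ the family has a member $U$, and we take $S\subseteq U$. The numbers of agreements of $B$ with $U$ and with $\emptyset$ add up to $2m-1$.

Let $k\ge1$. Put $\ell=2m-1+k$ and $L'=\max_{j<k}L_j$. Define $\lambda_0=0$ and $\lambda_{j+1}=k\lambda_j+L'$, and choose $L_k>\ell+\ell2^\ell\lambda_k$. Let $U$ be a smallest member of $\mathcal U$, and put
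$$\mathcal U_j=\{W\in\mathcal U:|W\setminus U|\le\lambda_j\}.$$
Let $\tau_j$ be the least size of a transversal of $\mathcal U_j$. Then $1\le\tau_0\le\dots\le\tau_k$.

a.) Suppose that $\tau_k\le k$. Then $\tau_j=\tau_{j+1}$ for some $j<k$. Call this number $i$, and let $I$ be a transversal of $\mathcal U_{j+1}$ of size $i$. It is also a minimum transversal of $\mathcal U_j$. So for each $x\in I$ there is $W_x\in\mathcal U_j$ with $W_x\cap I=\{x\}$. Put
$$Z=U\cup\bigcup_{x\in I}W_x,\qquad \mathcal U'=\{W\setminus Z: W\in\mathcal U,\ W\cap I=\emptyset\}.$$
A member of $\mathcal U$ which misses $I$ is not in $\mathcal U_{j+1}$. Hence the members of $\mathcal U'$ have more than $\lambda_{j+1}-k\lambda_j=L'$ elements. Also $\mathcal U'$ has no transversal of size at most $k-i$, since adding $I$ would give a transversal of $\mathcal U$.

By induction, $\mathcal U'$ has a set $S'$ of size $\ell-i$ as in the lemma. It is disjoint from $Z$. Let $S=I\cup S'$. Given $B$, choose a union of members of $\mathcal U$ missing $I$ which agrees with $B$ at fewer than $m$ points of $S'$. Add the sets $W_x$ with $x\in I\setminus B$. This changes nothing on $S'$, and the result disagrees with $B$ on all of $I$.

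b.) Suppose that $\tau_k>k$. For every $I\subseteq U$ with $|I|\le k$ choose $W_I\in\mathcal U_k$ missing $I$. Since $|W_I|\ge|U|$, we have $|U\setminus W_I|\le\lambda_k$. Draw $\ell$ distinct points of $U$ at random and call their set $S$. The probability that some $I\subseteq S$ with $|I|\le k$ and some $y\in S\setminus I$ satisfy $y\notin W_I$ is at most $\ell2^\ell\lambda_k/(|U|-\ell)<1$. So we can fix $S$ with $W_I\cap S=S\setminus I$ for all such $I$.

If $|B|\ge m+k$, the empty union agrees with $B$ at fewer than $m$ points of $S$. Otherwise take $I\subseteq B$ of size $\min(k,|B|)$. On $S$, the set $W_I$ agrees with $B$ exactly at the points of $B\setminus I$, and there are fewer than $m$ of these. ∎

### 3.2 Random Sketches

Random sampling will reduce both the alphabet and the relevant distances to constant size.

**Definition 3.5** Let $0<p\le1$. A *$p$-sketch* $\theta$ consists of a random set $Y$ containing each coordinate with probability $p$, together with uniformly random maps $h_x:\omega\to\{0,1\}$ for $x\in Y$. All choices are independent. The *image* of a word $v$ is $\theta(v)=(h_x(v(x)))_{x\in Y}$.

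The next lemma adapts the leave-one-out argument of [12].

**Lemma 3.6** *Let $V$ be finite and $(m,n)$-admissible, and let $\theta$ be a $p$-sketch. There are random variables $e_\theta(v)\ge0$, for $v\in V$, such that $\mathbb E\,e_\theta(v)\le2n/p$ and*
$$\theta(u)=\theta(v)\ \Longrightarrow\ \mathrm{dist}(u,v)\le e_\theta(u)+e_\theta(v).$$

**Proof:** Every possible image $\theta(V)$ is binary and admissible. By Proposition 2.3 we can fix for each of them an orientation of its one-inclusion graph with outdegrees less than $n$.

For a coordinate $x$, modify $\theta$ by putting $x$ into $Y$ and drawing $h_x$ afresh. Let $b_x(v)$ be the probability, given $\theta$, that an edge of direction $x$ leaves the image of $v$ under the modified sketch. Put $e_\theta(v)=2\sum_xb_x(v)$.

The modified sketch is distributed as $\theta$ conditioned on $x\in Y$. Hence $p\sum_x\mathbb E\,b_x(v)$ is the expected outdegree of $\theta(v)$. This proves the first assertion.

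Suppose that $\theta(u)=\theta(v)$ and $u(x)\ne v(x)$. With probability $1/2$ the modified images differ exactly at $x$, and then the edge between them leaves one of them. So $b_x(u)+b_x(v)\ge1/2$. Summing over these $x$ proves the second assertion. ∎

**Lemma 3.7** *Let $k\ge1$, $A=40nk^2$ and $\delta\ge A$. Let $V$ be finite, $\delta$-separated and $(m,n)$-admissible, and let $\theta$ be an $(A/\delta)$-sketch. There is a random set $V_\theta\subseteq V$, containing each $v\in V$ with probability at least $9/10$, such that the images of distinct members of $V_\theta$ have distance at least $k$.*

**Proof:** Assign each element of $Y$ at random to one of $k$ parts. This gives sketches $\theta_1,\dots,\theta_k$ of rate $A/(k\delta)$ on disjoint sets of coordinates. Let $V_\theta$ consist of all $v$ with $e_{\theta_j}(v)<\delta/2$ for every $j$. By Markov's inequality, a given $v$ is omitted with probability at most $4nk^2/A=1/10$. By Lemma 3.6, distinct members of $V_\theta$ have distinct images under each $\theta_j$. ∎

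### 3.3 The Neighborhood of a Typical Word

In this subsection $m\le n/2$, $G$ is a binary $(m,n)$-operator, and $V$ is a $2L_r$-separated set of binary words consistent with $G$. No constant will depend on $G$, on $V$, or on the number of coordinates.

**Definition 3.8** A set $X$ of coordinates *pins* $v\in V$ *at* $(\rho,M)$ if at most $M$ words of $V$ within distance $\rho$ of $v$ agree with $v$ on $X$.

For most words, pinning is described by a family of large sets which can be flipped without losing consistency. It is important that in the following statement $R$ does not depend on $N$.

**Lemma 3.9** *For every integer $\rho\ge1$ and $0<\varepsilon<1$ there is $R$, and then for every $N$ there is $M$, such that the following holds. For all but at most $\varepsilon|V|$ words $v\in V$ there is a family $\mathcal U(v)$ of sets of coordinates with these properties:*

*a.) Its members have size at least $L_r$, and their union has size at most $R$. For every union $W$ of members, $v\oplus W$ is consistent with $G$.*

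*b.) Every set of size at most $r$ which pins $v$ at $(R,N)$ is a transversal of $\mathcal U(v)$.*

*c.) If $i\le r$ and $\mathcal U(v)$ has a transversal of size at most $i$, then some set of size at most $i$ pins $v$ at $(\rho,M)$.*

**Proof:** Put
$$\eta=\varepsilon/4,\qquad q=(\rho+1)^r,\qquad p=\frac{\eta}{4q\rho},\qquad R=\left\lceil\frac{16nq}{p\eta}\right\rceil.$$
We group the words by their images, as in locality-sensitive hashing [13], and analyze each group by the method of [8, 9].

*Definition of the clusters:* Take a $p$-sketch $\theta$. Call $v$ *good* if $e_\theta(v)\le R/2$. A word fails to be good with probability at most $\eta/(4q)$. The good words with a given image form a *cluster*. By Lemma 3.6, clusters have diameter at most $R$. In each cluster $Q$ fix a word $o$, and write $v=o\oplus E_v$ for $v\in Q$. Then $|E_v|\le R$.

*Definition of $\mathcal U(v)$:* Let $s=R+n+N+r+1$. Among the sets $E_v$ of a cluster $Q$, take those of the most frequent size, apply Proposition 2.5, and remove the resulting subfamily. Repeat this with the remaining sets. Each step removes at least a fixed fraction of them. So after at most $\ell$ steps, where $\ell$ depends only on $R,s,\eta$, at most $\eta|Q|$ sets remain. Call the removed subfamilies *classes*. If $E_v$ belongs to the class $\mathcal F$, let
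$$\mathcal U(v)=\{E_v\setminus J: J\subseteq E_v\text{ is the kernel of a sunflower with $s$ members in }\mathcal F\}.$$

*Claim 1:* Properties a.) and b.) hold for every $v$ in a class.

*Proof:* All sets in $\mathcal F$ have the same size. So two words from a sunflower with kernel $J$ have distance $2|E_v\setminus J|$, which gives $|E_v\setminus J|\ge L_r$. On any $n$ coordinates, the word $v\oplus(E_v\setminus J)=o\oplus J$ coincides with a word from the sunflower, because $s>n$. Hence it is consistent with $G$.

Let $J,J'$ be two kernels. Since $s>R$, we can pick a member $E$ of the first sunflower whose petal misses $J'$, and then a member $E'$ of the second whose petal misses $E$. Then $E\ne E'$ and $E\cap E'=J\cap J'$. So $J\cap J'$ is again the kernel of a sunflower with $s$ members. Thus $\mathcal U(v)$ is closed under nonempty unions, and a.) follows.

Let $|X|\le r$, and suppose that $X$ misses $E_v\setminus J$. At least $s-r>N$ members of the sunflower have petals missing $X$. Their words agree with $v$ on $X$ and lie within distance $R$ of $v$. So $X$ does not pin $v$ at $(R,N)$. □

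Put $M'=\lceil\ell2^R/\eta\rceil$.

*Claim 2:* In each cluster $Q$, all but at most $\eta|Q|$ of the words $v$ in classes have this property: if $X\subseteq E_v$ is a transversal of $\mathcal U(v)$, then at most $M'$ words of $Q$ agree with $v$ on $X$.

*Proof:* Such an $X$ is contained in no other member of the class of $E_v$, since it would then be contained in a kernel. So a given $X$ occurs in this role for at most $\ell$ words of $Q$. The number of words of $Q$ agreeing with $v$ on $X$ is $\deg(X)=|\{u\in Q:X\subseteq E_u\}|$. Summed over all these pairs $(v,X)$, it is at most $\ell\sum_X\deg(X)\le\ell2^R|Q|$. The claim follows. □

Let $M$ be given by Proposition 2.4 for sets of size at most $\rho$ and sunflowers with $2(M'+r+1)$ members.

*Claim 3:* Let $i\le r$, and suppose that no set of size at most $i$ pins $v$ at $(\rho,M)$. With probability at least $1-\eta$ the following holds: for every $X$ with $|X|\le i$, more than $M'$ good words have the same image as $v$ and agree with $v$ on $X$.

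*Proof:* For each $T$ with $|T|\le i$, more than $M$ words within distance $\rho$ of $v$ agree with $v$ on $T$. The sets on which they differ from $v$ contain a sunflower $\mathcal S_T$ with $2(M'+r+1)$ members. Its kernel $K_T$ misses $T$. Fix these sunflowers independently of $\theta$.

Call $\emptyset$ a *test set*. If $T$ is a test set with $|T|<i$ and $x\in K_T$, call $T\cup\{x\}$ a test set too. There are at most $q$ test sets.

A word within distance $\rho$ of $v$ is *lost* if it is not good or its image is not $\theta(v)$. This has probability at most $\eta/(4q)+\rho p=\eta/(2q)$. By Markov's inequality and a union bound, with probability at least $1-\eta$ no test set $T$ has more than half of the words of $\mathcal S_T$ lost.

Assume this event, and let $|X|\le i$. Take a maximal test set $T\subseteq X$. Either $T=X$, or $|T|<i$ and maximality applies; in both cases $K_T$ misses $X$. Hence at most $r$ members of $\mathcal S_T$ meet $X$. More than $M'$ of its words are therefore not lost and agree with $v$ on $X$. □

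For each $v$, apply Claim 3 with the largest $i\le r$ satisfying its hypothesis, if there is one. Discard the words which are not good, those in no class, the exceptions of Claim 2, and those for which the event of Claim 3 fails. The expected number of discarded words is at most $4\eta|V|$. Fix a sketch for which at most this many are discarded.

Let $v$ remain, and let $X$ be a transversal of $\mathcal U(v)$ of size at most $i\le r$. We may assume $X\subseteq E_v$. If no set of size at most $i$ pinned $v$ at $(\rho,M)$, Claims 2 and 3 would contradict each other. This proves c.). ∎

### 3.4 The Induction

If $n<2m$, two consistent words cannot differ on $n$ coordinates, since their agreements with the operator there would add up to at most $n$. So Theorem 3.1 holds with $\Delta=n$ and $C=1$.

Now let $n\ge2m$, and assume the theorem for $(m,n-j)$ with $1\le j\le r$. The exponent for that pair is $r-j$. In the next two lemmas $G$ is a binary $(m,n)$-operator on $t\ge1$ coordinates, and all words are binary.

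Say that $X$ is *$R$-free at $v$* if there is $D\supseteq X$ with $|D|\le R$ such that every pattern on $X$ is realized by a consistent word which equals $v$ outside $D$.

**Lemma 3.10** *There is a constant $C'$, and for every $R\ge1$ an integer $\sigma(R)\ge R$, such that the following holds. If $1\le|X|\le r$ and $W$ is a $\sigma(R)$-separated set of consistent words, at each of which $X$ is $R$-free, then $|W|\le C't^{r-|X|}$.*

**Proof:** Let $k$ be an integer bounding $\Delta(m,n-j)$ for $1\le j\le r$. Put $A=40nk^2$ and $\sigma(R)=10AR$. Apply Lemma 3.7 to $W$ with $\delta=\sigma(R)$. The set $D_v$ witnessing freeness at $v$ meets $Y$ with probability at most $1/10$. So for some outcome the set
$$W'=\{v\in W_\theta: D_v\cap Y=\emptyset\}$$
contains at least half of $W$. We may assume $|W'|\ge2$. Then $Y$ misses $X$, and distinct members of $W'$ differ in at least $k$ coordinates of $Y$.

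Let $j=|X|$, and let $S\subseteq Y$ have size $n-j$. For $v\in W'$ choose a consistent word which equals $v$ outside $D_v$ and disagrees with $G(X\cup S)$ on all of $X$. It agrees with $G(X\cup S)$ at $m$ or more coordinates of $S$, and on $S$ it equals $v$. So the restriction of $W'$ to $Y$ is $(m,n-j)$-admissible. The induction hypothesis gives $|W'|\le C(m,n-j)\,t^{r-j}$. ∎

**Lemma 3.11** *For every $K\ge1$ there is $C_K$ such that the following holds. Let $V$ be a $2L_r$-separated set of consistent words, and suppose that every $v\in V$ is within distance $K$ of some consistent word $v'\ne v$. Then $|V|\le C_Kt^r$.*

**Proof:** Let $\varepsilon=1/(2r+2)$ and $\rho_0=\sigma(K)$. For $i=0,\dots,r$ let $R_i$ be the number $R$ of Lemma 3.9 for $\rho_i$ and $\varepsilon$, and put $\rho_{i+1}=\sigma(R_i)$. Next put $M_{r+1}=1$. For $i=r,\dots,0$ let $M_i$ be the number $M$ of Lemma 3.9 for $\rho_i$, $\varepsilon$ and $N=M_{i+1}$.

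At least half of the words $v\in V$ receive families $\mathcal U_0(v),\dots,\mathcal U_r(v)$ from all $r+1$ applications of the lemma. It suffices to count these words.

The family $\mathcal U_r(v)$ has a transversal of size at most $r$. Otherwise Lemma 3.4 gives a set $S$ of size $2m-1+r=n$. Let $B\subseteq S$ be the set where $G(S)$ differs from $v$. For some union $W$ of members, $v\oplus W$ then agrees with $G(S)$ in fewer than $m$ places, contrary to property a.).

By property c.), some set of size at most $r$ pins $v$ at $(\rho_r,M_r)$. Let $i$ be least such that some set $X$ of size at most $i$ pins $v$ at $(\rho_i,M_i)$.

a.) Suppose that $i\ge1$. Since $\rho_i\ge R_{i-1}$, property b.) shows that $X$ is a transversal of $\mathcal U_{i-1}(v)$. By property c.) and the minimality of $i$, this family has no transversal of size at most $i-1$. So $|X|=i$, and for each $x\in X$ some member meets $X$ exactly in $x$. Taking unions of these members and using property a.), we see that $X$ is $R_{i-1}$-free at $v$.

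Group the words according to $i$, $X$ and their pattern on $X$. For given $i$ there are at most $(2t)^i$ groups. Each word has at most $M_i$ words of its group within distance $\rho_i$, counting itself. A greedy choice therefore gives a $\rho_i$-separated subset containing at least a fraction $1/M_i$ of the group. By Lemma 3.10 the group has at most $M_iC't^{r-i}$ members.

b.) Suppose that $i=0$. Choose a coordinate $x$ where $v$ and $v'$ differ. Then $\{x\}$ is $K$-free at $v$. Group these words according to $x$. Each has at most $M_0$ words of $V$ within distance $\rho_0$. As before, each of the at most $t$ groups has at most $M_0C't^{r-1}$ members.

Summing over all groups gives $O(t^r)$ words. ∎

**Proof of Theorem 3.1:** Put $k=2L_r$ and $\Delta=A=40nk^2$. It suffices to consider finite $V$ with $|V|\ge2$. For $j\ge0$ let $\delta_j=2^j\delta$. Let $V_j$ consist of the words $v$ whose nearest other word $v'\in V$ satisfies $\delta_j\le\mathrm{dist}(v,v')<2\delta_j$. These sets partition $V$, and $V_j$ is $\delta_j$-separated.

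Apply Lemma 3.7 to $V_j$ with an $(A/\delta_j)$-sketch $\theta$. For $v\in V_j$, each of the following events has probability at least $9/10$:

1. $v\in(V_j)_\theta$.
2. $\theta(v)\ne\theta(v')$. Indeed, equality has probability at most $e^{-A/2}$.
3. $\mathrm{dist}(\theta(v),\theta(v'))\le20A$, by Markov's inequality.
4. $|Y|\le10At/\delta_j$, again by Markov's inequality.

Fix an outcome for which at least half of $V_j$ satisfies all four. The images of these words are distinct and $2L_r$-separated. All of $\theta(V)$ is consistent with one binary operator on $Y$. So Lemma 3.11 applies with $K=20A$ and gives
$$|V_j|\le2C_{20A}\,(10At/\delta_j)^r.$$
Since $r\ge1$, the sum over $j$ is $O((t/\delta)^r)$. This completes the induction. ∎

## 4 Learning from Weak Frequency Computations

In this section the learner may call an $(m,n)$-operator $G$ for $f:\omega\to\omega$, where $1\le m\le n/2$. A program for $G$, as in [3], provides such access. We do not assume that $f$ is recursive. In time bounds, a call of $G$ and a comparison or copy of a function value count as one step.

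### 4.1 Lists of Candidates

**Theorem 4.1** *Let $1\le m\le n/2$. There are a constant $\Delta_1$ and an algorithm which, given $G$ and integers $\Delta_1\le\delta\le t$, computes in time polynomial in $t$ a list of $O((t/\delta)^r)$ words such that, for every $f$ consistent with $G$, some listed word is within distance $\delta$ of $f\restriction t$. For all such $t$ and $\delta$ there is an operator for which every list with this property has $\Omega((t/\delta)^r)$ words.*

**Proof:** We may assume $\Delta\ge n$, and we put $\Delta_1=2\Delta$. Call $G$ on all sets of $n$ arguments below $t$. Let $\Sigma_x$ consist of the values proposed for $x$, together with one value $*$ which is never proposed. Let $V_j$ be the set of consistent words in $\Sigma_0\times\dots\times\Sigma_{j-1}$.

As in the proof of [3, Theorem 4.5], the graphs of these words have bounded VC dimension. Suppose that they shatter $n$ pairs $(x_i,y_i)$. The $x_i$ are then distinct; let $S$ be their set. A word whose graph contains exactly those of the pairs which disagree with $G(S)$ agrees with $G(S)$ nowhere, a contradiction. There are at most $t^n+t$ possible pairs, so $|V_j|$ is polynomial in $t$ by Proposition 2.2. Hence $V_1,\dots,V_t$ can be computed successively in polynomial time.

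Choose greedily a maximal $\lceil\delta/2\rceil$-separated subset of $V_t$ and output it. By Theorem 3.1 it has $O((t/\delta)^r)$ members.

Now let $f$ be consistent with $G$. In $f\restriction t$, replace by $*$ every value which was not proposed for its argument. This preserves consistency, so the result lies in $V_t$. It also changes at most $n-m$ places, since $G$ is always wrong at such places. Thus $f\restriction t$ is within distance $\delta/2+n\le\delta$ of a listed word.

For the lower bound take the set of Proposition 3.3 with separation $2\delta+1$, and extend its words by zeros. No listed word is within distance $\delta$ of two of them. ∎

**Remarks:** a.) For a fixed error rate $\varepsilon$ and large $t$, the list has $O(\varepsilon^{-r})$ words, independently of $t$.

b.) If $G$ is recursive, then $f\restriction t$ is within distance $\Delta_1$ of a word whose Kolmogorov complexity, given $t$, is at most $r\log t+O(1)$.

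### 4.2 Prediction

**Definition 4.2** A *predictor* receives distinct arguments $x_1,x_2,\dots$ one at a time. After receiving $x_i$ it guesses $f(x_i)$, and is then told the true value. A wrong guess is a *mistake*. The arguments may be chosen adaptively by an adversary.

**Theorem 4.3** *Let $1\le m\le n/2$ and $r=n-2m+1$.*

*a.) There is a deterministic algorithm which, with access to any $(m,n)$-operator for any $f:\omega\to\omega$, makes at most $r\log t+O(\log\log t)$ mistakes as long as all arguments are below $t$. This holds for all $t\ge4$ simultaneously. If $t$ is given in advance, the same bound is achieved in time polynomial in $t$.*

*b.) There is a recursive $(m,n)$-operator $G$ such that, for every total deterministic predictor, some $\{0,1\}$-valued $f$ consistent with $G$ forces at least $r\log t-O(1)$ mistakes on $0,1,\dots,t-1$, for every $t$. If the predictor is recursive, so is $f$.*

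**Proof:** a.) We use weighted majority voting [17]; see [4] for prediction from experts of which one errs boundedly often. For $k\ge1$, Theorem 4.1 gives a list $\Lambda_k$ of $O(2^{rk})$ words, one of which is within distance $\Delta_1$ of $f\restriction2^k$. If $2^k<\Delta_1$, any single word will do. Extend all these words by zeros and call them the *experts of level $k$*. Give each the initial weight $1/(k(k+1)|\Lambda_k|)$. The total initial weight is $1$.

Suppose that $j-1$ mistakes have occurred and that the total weight is $w$. Put $\beta=1/(j+1)$. Choose $K$ so that $1/(K+1)$ is at most $\beta$ times the current weight of some expert of level $1$. The levels above $K$ then have total weight at most $\beta w$. Predict a value with the greatest weight among the experts of levels at most $K$. After a mistake, multiply the weights of all wrong experts by $\beta$. Otherwise leave the weights unchanged. This is effective, because the weight of an expert can be computed from the record of mistakes when it is needed.

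At the $j$-th mistake, the correct experts have at most half of the weight in levels up to $K$. So they have weight at most $(1+\beta)w/2$ altogether, and the new total weight is at most
$$\frac{1+3\beta}{2}\,w\le\frac12\Bigl(\frac{j+1}{j}\Bigr)^3w.$$
After $q$ mistakes the total weight is therefore at most $2^{-q}(q+1)^3$.

Let all arguments so far be below $t$, and put $k=\lceil\log t\rceil$. Some expert of level $k$ has been wrong at most $\Delta_1$ times. Comparing its weight with the total gives
$$2^q\le k(k+1)\,|\Lambda_k|\,(q+1)^{\Delta_1+3}.$$
It follows first that $q=O(k)$, and then that $q\le rk+O(\log k)$. If $t$ is known, we use level $k$ alone, and the running time is polynomial in $t$.

b.) Regard the positive integers as a binary tree in which $y$ has the children $2y$ and $2y+1$. For $0\le a<r$, let the argument $r(y-1)+a$ stand for node $y$ in the $a$-th copy of this tree. Consider the functions which, in each copy, are the characteristic function of an infinite path from the root.

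For nodes $y<z$ of one copy, guess $(1,0)$ if $y$ is an ancestor of $z$, and $(0,0)$ otherwise. At least one of the two guesses is right. The construction in Lemma 3.2 now gives a recursive $(m,n)$-operator $G$ for all these functions.

Define $f$ while running the predictor on $0,1,2,\dots$. The roots get the value $1$. At the left child of a node with value $1$, choose a value in $\{0,1\}$ different from the prediction, and give the right child the other value. All remaining nodes get $0$. This forces a mistake on every level below the root in every copy. The arguments below $t$ include at least $\log(t/r)-2$ complete such levels of each copy. The construction is recursive in the predictor. ∎

**Remark:** The predictor in a.) tolerates some noise. If at most $e$ of the answers it is given are false, and mistakes are counted against these answers, then the last displayed inequality holds with $\Delta_1+e$ in place of $\Delta_1$.

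The following table compares our results with the bounds obtained from the VC dimension for $\{0,1\}$-valued functions. Here $1\le m\le n/2$ are fixed, and all entries refer to the worst case over operators.

| Task on arguments below $t$ | From the VC dimension | Optimal value |
|---|---|---|
| List size, no errors | $O(t^{n-m})$ | $\Theta(t^{n-m})$ |
| List size, $\Delta_1$ errors | $O(t^{n-m})$ | $\Theta(t^{n-2m+1})$ |
| List size, $\delta$ errors, $\Delta_1\le\delta\le t$ | $O((t/\delta)^{n-m})$ | $\Theta((t/\delta)^{n-2m+1})$ |
| Mistakes of a deterministic predictor | $(n-m+o(1))\log t$ | $(n-2m+1+o(1))\log t$ |

The optimal values in the last three rows also hold for functions with values in $\omega$.

## 5 Conclusion and Future Work

Frequency computations with $1\le m\le n/2$ do not suffice for identifying programs, but they do permit deterministic prediction with very few mistakes. Their worth is measured by $n-2m+1$. This number is the exponent of the list size and the coefficient of $\log t$ in the mistake bound. It first reaches zero exactly where Trakhtenbrot's theorem begins to apply.

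Three questions remain open. First, our constants are very large, mainly because Proposition 2.5 is applied repeatedly. We do not know whether $\Delta$ can be taken polynomial in $n$. Second, the two bounds of Theorem 4.3 differ by $O(\log\log t)$, and we do not know whether this term is needed. Third, the algorithm of Theorem 4.1 enumerates all consistent words before thinning them out. It would be useful to compute the list in time $t^{O(r)}$, with an exponent that does not otherwise depend on $n$.

## References

[1] J. Bārzdiņš, R. Freivalds. On the prediction of general recursive functions. *Soviet Mathematics Doklady*, 13:1224–1228, 1972.

[2] R. Beigel, M. Kummer, F. Stephan. Approximable sets. *Information and Computation*, 120:304–314, 1995.

[3] J. Case, S. Kaufmann, E. Kinber, M. Kummer. Learning recursive functions from approximations. *Journal of Computer and System Sciences*, 55:183–196, 1997.

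[4] N. Cesa-Bianchi, Y. Freund, D. P. Helmbold, M. K. Warmuth. On-line prediction and conversion strategies. *Machine Learning*, 25:71–110, 1996.

[5] A. N. Degtev. On $(m,n)$-computable sets. In *Algebraic Systems*, pp. 88–99, Ivanovo State University, 1981. (in Russian)

[6] V. Delle Rose, A. Kozachinskiy, T. Steifer. Effective Littlestone dimension. arXiv:2411.15109, 2024.

[7] P. Erdős, R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90, 1960.

[8] P. Frankl, Z. Füredi. Exact solution of some Turán-type problems. *Journal of Combinatorial Theory, Series A*, 45:226–262, 1987.

[9] Z. Füredi. On finite set-systems whose every intersection is a kernel of a star. *Discrete Mathematics*, 47:129–132, 1983.

[10] S. Hanneke, S. Moran, J. Shafer. A trichotomy for transductive online learning. arXiv:2311.06428, 2023.

[11] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

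[12] D. Haussler, N. Littlestone, M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

[13] P. Indyk, R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In *Proceedings STOC'98*, pp. 604–613, ACM Press, 1998.

[14] E. Kinber. *Frequency-computable functions and frequency-enumerable sets.* Candidate Dissertation, Riga, 1975. (in Russian)

[15] M. Kummer, F. Stephan. The power of frequency computation. In *Proceedings FCT'95*, Lecture Notes in Computer Science, Springer-Verlag, Berlin, 1995.

[16] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[17] N. Littlestone, M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

[18] G. F. Rose. An extended notion of computability. In *Abstracts of the International Congress for Logic, Methodology and Philosophy of Science*, Stanford, 1960.

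[19] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

[20] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41:247–261, 1972.

[21] B. A. Trakhtenbrot. On frequency computation of functions. *Algebra i Logika*, 2:25–32, 1963. (in Russian)
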